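# Optimal Manifold Denoising in High Dimension under Unknown Noise and Outliers via a Median of Local Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a $d$-dimensional $C^k$ manifold in $\mathbb R^n$ can be reconstructed from scattered data when the law of the noise is unknown. The noise is only assumed to have mean zero and $p$-th moment at most $\sigma^p$ in every direction. It may vary arbitrarily along the manifold, its length may far exceed the diameter of the manifold, and a fraction of the data may be outliers with any distribution. We find the optimal Hausdorff error as a function of the noise level, the outlier fraction, the sample size and the ambient dimension, up to a factor independent of all four. With unlimited data and no outliers, an error $o(\sigma)$ is possible exactly when $d<kp$, and for $p>d$ the best error is of order $\sigma^{2k/(k+1)}$. The optimal method takes a generalized median of local interpolants. It does not need $d$, it returns quasi-uniform points, and for $p=2$ its running time is linear in $n$ and polynomial in the sample size. We also find the optimal error for bounded noise that is orthogonal, or nearly orthogonal, to the manifold.

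**Keywords:** Manifold denoising, Manifold reconstruction, High dimensions, Outliers, Minimax rates

## 1 Introduction

High-dimensional measurements are often modeled as noisy samples of a low-dimensional manifold. A single measurement may be too corrupted to be useful, while the collection still determines the manifold accurately. In practice the law of the noise is seldom known. Its coordinates are correlated, it depends on the signal, and some of the measurements are unrelated to the object under study.

Faigenbaum-Golovin and Levin [10] asked for a reconstruction method for this situation. It should cope with strong noise, outliers and non-uniform sampling, work without the intrinsic dimension, and return well-spread points. Their Manifold Locally Optimal Projection (MLOP) extends a surface reconstruction method [17]. It combines a smoothed $L_1$-median with a low-dimensional sketch that is used only to measure distances. Their approximation theorem concerns noise-free samples, and the effect of noise is studied by experiment. This leaves open how much of an unknown noise can be removed by any method.

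For clean samples the picture is well understood. Local polynomials approximate smooth manifolds to high order [2, 24], and $J$ random points give the error $(\log J/J)^{k/d}$ [2, 14]. The guarantees for noisy samples rely on a special form of the noise, as Table 1 shows. For centered orthogonal noise, the bounds of [2] are also far apart.

**Table 1.** Guarantees for manifold reconstruction from corrupted samples.

| Work | Noise | Outliers | Error |
|---|---|---|---|
| Genovese et al. [12] | Uniform on normal discs | None | $J^{-2/(d+2)}$, up to logarithms |
| Genovese et al. [13]; Aamari, Levrard [1] | None | Uniform | $(\log J/J)^{2/d}$ |
| Aamari, Levrard [2] | Centered, orthogonal, small length $\sigma$ | None | Between $J^{-k/d}+(\sigma/J)^{k/(k+d)}$ and $(\log J/J)^{k/d}+\sigma$ |
| Aizenbud, Sober [3] | Uniform in a tube | None | $J^{-k/(2k+d)}$, pointwise |
| Puchkin, Spokoiny [21] | Bounded, nearly orthogonal, shrinking with $J$ | None | Rates for $k=2$ |
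| Fefferman et al. [11]; Yao et al. [16, 26] | Isotropic Gaussian | None | $\sigma^2$, up to logarithms |
| Shen et al. [23] | Isotropic Gaussian, length comparable to the reach | None | Order $\sigma$, up to logarithms |
| Capitao-Miniconi et al. [5] | Independent of the signal, with independent blocks | None | Logarithmic in $J$ |

In this paper we assume only that the noise is centered and has a moment bound in each direction, and we allow arbitrarily distributed outliers. We prove matching upper and lower bounds for the error (Theorems 4.2 and 4.4). Two effects limit the accuracy even with unlimited data. Correlation between the tangential and normal parts of the noise can imitate a bump of height $\sigma^{2k/(k+1)}$. Rare long jumps from distant parts of the manifold can imitate outliers of total mass about $\sigma^p$. The upper bound shows that nothing worse can happen, in any ambient dimension. A refinement of the method closes the gap for orthogonal noise in codimension at least four (Theorems 4.3 and 4.4).

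## 2 Denoising and Reconstruction with Unknown Noise

Fix an integer $k\ge2$ and real numbers $p\ge2$ and $A\ge1$. The letters $c,C$ denote positive constants that depend only on $k,p,A$. Derivatives are measured in operator norm, and $d_H$ is the Hausdorff distance.

**Definition 1.** Let $\mathcal M\subset\mathbb R^n$ be a compact submanifold of diameter at most $A$ and dimension $1\le d\le A$, with $d<n$. Let $\mu$ be a probability measure on $\mathcal M$. The pair is *regular* if the following hold for every $x\in\mathcal M$.

1. There is a $C^k$ map $g$ from the open unit ball of $T_x\mathcal M$ to $(T_x\mathcal M)^\perp$, with $g(0)=0$, $Dg(0)=0$ and $\|D^jg\|\le A$ for $j\le k$. Its graph $\{x+u+g(u)\}$ lies in $\mathcal M$ and contains all points of $\mathcal M$ at distance less than $1$ from $x$.
2. $t^d/A\le\mu(B(x,t))\le At^d$ for $0<t\le1$.

**Definition 2.** Let $X\sim\mu$ and $Y=X+Z$, where for every unit vector $v$
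$$
\mathbb E[Z\mid X]=0,\qquad \mathbb E\big[|\langle v,Z\rangle|^p\mid X\big]\le\sigma^p,\qquad \mathbb E\big[|Z|^2\mid X\big]\le r\sigma^2 . \tag{1}
$$
The *data* $y_1,\dots,y_J$ are independent samples from any law within total variation distance $\varepsilon$ of the law of $Y$.

Thus a mass $\varepsilon$ may be removed from anywhere and placed anywhere. We couple the data with independent copies $(X_j,Z_j)$ so that $\mathbb P(y_j\ne X_j+Z_j)\le\varepsilon$. The parameter $r\in[1,n]$ is the effective dimension of the noise. For $r=n$ the last condition in (1) follows from the second.

Let $J\ge2$ and $\sigma\le1/3$. Put $\ell=\log(1/\sigma)$ if $p=d$ and $\sigma>0$, and $\ell=1$ otherwise. Define
$$
\eta=\varepsilon+\sigma^p\ell+\frac{\log J}{J},
$$
$$
\boxed{\;\Delta=\sigma^{\frac{2k}{k+1}}+\eta^{\frac kd}+\big(\sigma\eta^{1-1/p}\big)^{\frac{k}{k+d(1-1/p)}}+\Big(\frac{\sigma^2(r+\log J)}{J}\Big)^{\frac{k}{2k+d}}\;} \tag{2}
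$$
We will show that $\Delta$ is the optimal error. **We assume throughout that $\Delta\le c_0$**, where $c_0=c_0(k,p,A)$ is chosen after all other constants. Then $\sigma$, $\varepsilon$, $1/J$ and $\sigma^2r/J$ are as small as needed. The length of the noise, about $\sigma\sqrt r$, may still be arbitrarily large.

The $L_1$-median limits the influence of a residual according to its length. In high dimension an outlier can have the same length as a typical residual, and the error then grows like $\sqrt n$ [15]. We therefore truncate in each direction separately. Let $\psi_b(s)=\max(-b,\min(s,b))$, and define the *directional median* of $x_1,\dots,x_m$ as a minimizer over $x\in\mathbb R^n$ of
$$
\sup_{|v|=1}|H(x,v)|,\qquad H(x,v)=\frac1m\sum_{i=1}^m\psi_b(\langle v,x_i-x\rangle). \tag{3}
$$

> **Algorithm 1: Median of local interpolants**
>
> **Input:** the data and $k,p,A,\sigma,r,\varepsilon$. Put $I=\lfloor J/4\rfloor$.
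>
> 1. From the first $2I$ points, compute a sketch $S$ (Section 3.1).
> 2. From the next $I$ points, compute centers $q$ and coordinate projections $\pi_q$ (Section 3.2). Their rank gives $d$.
> 3. Put $h=C_1\Delta^{1/k}$. For each center, take a $\Delta$-net of the ball of radius $\rho$ about $\pi_qq$ in the range of $\pi_q$.
> 4. For each net point $t$, draw $m=\lfloor cJh^d\rfloor$ local interpolants from the remaining data (Section 3.3). Compute the directional median of their values at $t$.
>
> **Output:** a maximal $\Delta$-separated subset $Q$ of these medians.

The constants $\rho$ and $C_1$ and the truncation level $b$ are specified below. As in MLOP, the sketch only selects and weights neighbors, and the reconstruction takes place in $\mathbb R^n$. There are three main differences.

1. The sketch is computed robustly, since outliers can dominate a sketch built linearly from the data.
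2. The median is applied to polynomial interpolants instead of data points, in the spirit of the Theil–Sen estimator [22].
3. Neighbors are selected at random, with a Lipschitz selection probability. This makes the first-order effect of the noise cancel, with no smoothness required of $\mu$ or of the noise law.

## 3 Practical Details

Fix a small $\rho=\rho(A)$, as required in Lemma 3.2, and put
$$
\delta=\rho^2,\qquad \beta=A^{-2}(\delta/8)^{2A},\qquad \gamma^2=\beta\delta^2/200 .
$$
Definition 1 shows that $\mathcal M$ has a $\delta/8$-net of bounded size. The symmetrization, contraction and concentration inequalities used below can be found in [4].

### 3.1 Robust Sketching in High Dimensions

Let $e_i=y_{2i}-y_{2i-1}$ for $i\le I$. Find weights $w_i\in[0,1]$ and a positive semidefinite matrix $B$ such that
$$
\sum_i w_i\ge(1-\beta/8)I,\qquad \operatorname{tr}B\le2A^2,\qquad \frac1I\sum_iw_ie_ie_i^{T}\preceq B+2\gamma^2\,\mathrm{Id}. \tag{4}
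$$
This is a semidefinite program. Let $S$ be the orthogonal projection onto the eigenspaces of $B$ with eigenvalues above $\gamma^2$. Its rank is at most $2A^2/\gamma^2$.

We recall the little Grothendieck theorem [20]. If vectors $\zeta_i$ satisfy $\sum_i|\langle v,\zeta_i\rangle|\le M$ for all unit $v$, then there is a probability vector $\lambda$ such that
$$
\Big|\sum_is_i\zeta_i\Big|^2\le2M^2\sum_i\lambda_is_i^2\qquad\text{for all real }s_i. \tag{5}
$$
Its use for selecting a well-conditioned subset is standard [25], and such subsets are a basic tool of robust estimation [6].

**Lemma 3.1.** *With probability at least $1-Ce^{-cJ}$, the program (4) is feasible, and every solution satisfies*
$$
|(\mathrm{Id}-S)(x-x')|\le\delta\qquad\text{for all }x,x'\in\mathcal M. \tag{6}
$$

*Proof.* Put $\xi_i=X_{2i}-X_{2i-1}$, $\zeta_i=Z_{2i}-Z_{2i-1}$ and $a=\sup_{|v|=1}I^{-1}\sum_i|\langle v,\zeta_i\rangle|$. Symmetrization and contraction give $\mathbb Ea\le C\sigma(1+\sqrt{r/J})$.

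Let $R$ be the least number of indices whose removal leaves $\sum\zeta_i\zeta_i^T\preceq\gamma^2I\,\mathrm{Id}$. By (5), it suffices to remove those with $\lambda_i>\gamma^2/(2a^2I)$. Hence $R/I\le\min(1,2a^2/\gamma^2)\le2a/\gamma$, and so $\mathbb ER\le\beta I/32$.

Changing one $\zeta_i$ changes $R$ by at most one. The bounded differences inequality gives $R\le\beta I/16$ with the required probability. Likewise, at most $\beta I/16$ pairs contain an outlier. We obtain a set $G$ of at least $(1-\beta/8)I$ indices with
$$
e_i=\xi_i+\zeta_i\quad(i\in G),\qquad \sum_G\zeta_i\zeta_i^T\preceq\gamma^2I\,\mathrm{Id}.
$$
Then $w=1_G$ and $B=2I^{-1}\sum_G\xi_i\xi_i^T$ solve (4).

Apply Hoeffding's inequality to pairs of balls of radius $\delta/8$ centered on the net. With the required probability, every chord $x-x'$ is within $\delta/2$ of at least $\beta I/2$ of the $\xi_i$. If (6) fails for a solution $(w,B)$, there is a unit $v\in\ker S$ with $\langle v,x-x'\rangle>\delta$. Then
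$$
\frac{\beta I}{4}\cdot\frac{\delta^2}{4}\le\sum_Gw_i\langle v,\xi_i\rangle^2\le2\sum_iw_i\langle v,e_i\rangle^2+2\sum_G\langle v,\zeta_i\rangle^2\le8\gamma^2I .
$$
This contradicts the choice of $\gamma$. ∎

From now on we condition on $S$. Since its rank is bounded, every unused sample satisfies
$$
\mathbb E\big[|SZ|^p\mid X\big]\le C\sigma^p. \tag{7}
$$

### 3.2 Local Coordinates and the Intrinsic Dimension

Sketch the next $I$ data points. Call a sketched point *heavy* if at least $\beta I/2$ of the sketched points lie within $\delta$ of it. The set of centers $Q_0$ is a maximal $\delta$-separated set of heavy points.

For $q\in Q_0$, consider the vectors $(q'-q)/\rho$ with $q'\in Q_0$ and $|q'-q|\le\rho$. Repeatedly pick the vector farthest from the span of those already picked. Stop when all are within $1/2$ of that span. (A similar greedy step is used in [11].) Let $T$ be the resulting span and $\pi=\pi_q$ the orthogonal projection onto it. Note that $\pi S=\pi$.

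**Lemma 3.2.** *Assume (6). With probability at least $1-Ce^{-cJ}$, we have $d_H(Q_0,S\mathcal M)\le2\delta$ and $\#Q_0\le C$. Moreover, for each center $q$, the space $T$ has dimension $d$, and there is a $2$-Lipschitz map $f:T\cap B(\pi q,10\rho)\to\mathcal M$ such that:*

1. *$\pi f(t)=t$, and $\|D^jf\|\le C$ for $1\le j\le k$;*
2. *every $x\in\mathcal M$ with $|Sx-q|\le7\rho$ equals $f(\pi x)$;*
3. *$|Sf(t)-q|\le5\rho$ whenever $|t-\pi q|\le2\rho$.*

*Proof.* Call an index bad if it is an outlier or $|SZ_j|>\delta/4$. By (7) and Hoeffding's inequality, we may assume that at most $\beta I/4$ indices are bad. We may also assume that each ball $B(x,\delta/4)$, $x\in\mathcal M$, contains at least $3\beta I/4$ of the $X_j$.

Every $Sx$ then has a heavy point within $\delta/2$. Conversely, a heavy point is within $\delta$ of a point that is not bad, hence within $2\delta$ of $S\mathcal M$. This proves the Hausdorff bound. The bound on $\#Q_0$ follows because $S$ has bounded rank.

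Choose $x_q\in\mathcal M$ with $|Sx_q-q|\le2\delta$. By (6), these points form a $5\delta$-net of $\mathcal M$, and $|(q'-q)-(x_{q'}-x_q)|\le5\delta$. So the vectors considered at $q$ form a set within Hausdorff distance $O(\rho)$ of the unit ball of $T_{x_q}\mathcal M$. In this proof, the constants in $O(\rho)$ depend on $A$ and not on $\rho$.

By induction, the span after $j\le d$ steps is $O(\rho)$-close to a $j$-dimensional subspace of $T_{x_q}\mathcal M$. Indeed, for $j<d$ the next vector is at distance $1-O(\rho)$ from the span and within $O(\rho)$ of the tangent space. For $j=d$ all vectors are within $O(\rho)$ of the span, and the procedure stops.

Let $g$ be the graph map at $x_q$. On $|u|\le30\rho$, the derivative of $u\mapsto\pi(x_q+u+g(u))$ is within $O(\rho)$ of a fixed isometry. For small $\rho$, this map is injective and its image contains $T\cap B(\pi q,10\rho)$. The inverse function theorem gives $f$ and property 1.

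If $|Sx-q|\le7\rho$, then $|x-x_q|\le8\rho$ by (6), and injectivity gives property 2. Finally, $|Sf(t)-q|\le|f(t)-x_q|+2\delta\le4\rho+6\delta$ gives property 3. ∎

### 3.3 Neighborhood Selection

Condition also on the centers, and fix one of them. Choose nodes $z_1,\dots,z_N\in T\cap B(0,1/2)$ that are unisolvent for polynomials of degree less than $k$. Choose $\kappa\in(0,1/2)$ so that they remain unisolvent when each is moved by at most $2\kappa$. Up to isometry, these choices depend only on $d$ and $k$.

For $t\in T$ with $|t-\pi q|\le\rho$, put
$$
w_j(s)=\Big(1-\frac{|s-t-hz_j|}{\kappa h}\Big)_+,\qquad \omega_j(y)=w_j(\pi y)\,1_{\{|Sy-q|\le6\rho\}} .
$$
Divide the remaining data into $N$ equal blocks. In block $j$, keep each point $y$ independently with probability $\omega_j(y)$.

Take one kept point $y^{(j)}$ from each block. These determine a polynomial map $\Phi:T\to\mathbb R^n$ of degree less than $k$ with $\Phi(\pi y^{(j)})=y^{(j)}$. We call it a *local interpolant*. Successive kept points give independent copies of $\Phi$. In the analysis we continue each block indefinitely and check separately that the actual block supplies enough points.

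For $|t'-t|\le h$ we can write $\Phi(t')=\sum_jL_j\,y^{(j)}$. The Lagrange weights $L_j$ are bounded by $C$, and they are $C/h$-Lipschitz functions of the points $\pi y^{(i)}$.

**Lemma 3.3.** *Let $C(\sigma+\eta^{1/d})\le h\le\rho/2$ and $|t'-t|\le h$. Each point is kept with probability at least $ch^d$. The law of $\Phi(t')$ is within total variation distance*
$$
\theta=C\big(\eta/h^d+(\sigma/h)^p\big)
$$
*of the law of a random vector $W$ that satisfies, for all unit $v$,*
$$
|\mathbb EW-f(t')|\le C\Big(h^k+\frac{\sigma^2}{h}\Big), \tag{8}
$$
$$
\|\langle v,W-\mathbb EW\rangle\|_{L^p}\le C(\sigma+h^k),\qquad \mathbb E|W-\mathbb EW|^2\le C(r\sigma^2+h^{2k}). \tag{9}
$$
*If $|Z|\le\sigma$ almost surely, one may take $\theta=C\eta/h^d$, and $|W-\mathbb EW|\le C(\sigma+h^k)$.*

*Proof.* There are four steps.

**1. Points that come from nearby.** Let $\mathcal N$ be the event $|SZ|\le\kappa h/4$. Put $U=\pi X$ and $\Gamma=f(B(t,2h))$. Properties 2 and 3 of Lemma 3.2 give
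$$
\omega_j(Y)1_{\mathcal N}=w_j(U+\pi Z)\,1_{\mathcal N}\,1_{\{X\in\Gamma\}}. \tag{10}
$$
This is at least $1/2$ when $\mathcal N$ holds and $|X-f(t+hz_j)|\le\kappa h/4$. By (7), $\mathbb P(\mathcal N\mid X)\ge1/2$, so the expectation of (10) is at least $ch^d$. Since $\varepsilon$ is a small multiple of $h^d$ at most, the first claim follows.

Let $\mathbb P_j$ be the law of $(X,Z)$ reweighted by (10) and normalized. Its density with respect to the original law is at most $Ch^{-d}1_{\{X\in\Gamma\}}$, and $\mu(\Gamma)\le Ch^d$. Thus the moments in (1) and (7), taken without conditioning, obey the same bounds under $\mathbb P_j$ up to a constant factor. Let $W$ be the value at $t'$ of the interpolant through independent points $X_j+Z_j$, with $(X_j,Z_j)\sim\mathbb P_j$.

**2. Points that jump into the neighborhood.** Suppose that $\omega_j(Y)>0$ and $\mathcal N$ fails. We claim that
$$
|SZ|\ge c\,(h+|X-f(t)|).
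$$
If $|SZ|>\rho$, this follows from the diameter bound. Otherwise $X=f(U)$, so $|X-f(t)|\le2(h+|SZ|)$, while $h\le4|SZ|/\kappa$.

By (7), Markov's inequality and summation over dyadic shells,
$$
\mathbb E[\omega_j(Y)1_{\mathcal N^c}]\le C\sigma^p\int\frac{d\mu(x)}{(h+|x-f(t)|)^p}\le C\sigma^p(h^{d-p}+\ell).
$$
Add the outlier mass $\varepsilon$ and divide by $ch^d$. This bounds the total variation distance between a kept point and $X_j+Z_j$. Summing over $j$ gives $\theta$. If $|Z|\le\sigma$, then $\mathcal N$ always holds and only the outliers contribute.

**3. Expansion of the interpolant.** Put $t_j=U_j+\pi Z_j$ and $B(U)=\mathrm{Id}-Df(U)\pi$. Taylor's formula gives
$$
X_j+Z_j=f(t_j)+B(U_j)Z_j+O(|\pi Z_j|^2).
$$
Polynomial reproduction gives $\sum_jL_jf(t_j)=f(t')+O(h^k)$. Therefore
$$
W=f(t')+\sum_jL_jB(U_j)Z_j+O\Big(h^k+\sum_j|\pi Z_j|^2\Big). \tag{11}
$$
The $L_j$ and $B(U_j)$ are bounded, and $|\pi Z_j|\le1$. Applying (1) conditionally on $X_j$, with the density bound of step 1, proves (9). The assertion on bounded noise also follows. The remainder in (11) has expectation $O(h^k+\sigma^2)$.

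**4. Cancellation of the linear term.** Fix all points except the $j$-th, and put $G(s)=w_j(s)L_j(s)$, extended by zero outside the support of $w_j$. This function is bounded and $C/h$-Lipschitz. Considering $\mathcal N$ and its complement separately, we get
$$
|G(U+\pi Z)1_{\mathcal N}-G(U)|\le C|SZ|/h .
$$
Under the original law, $\mathbb E[G(U)B(U)Z\mid X]=0$. Hence, for $X\in\Gamma$ and unit $v$,
$$
\big|\mathbb E[G(U+\pi Z)1_{\mathcal N}\langle v,B(U)Z\rangle\mid X]\big|\le\frac Ch\,\mathbb E\big[|SZ|\,|\langle B(U)^Tv,Z\rangle|\mid X\big]\le\frac{C\sigma^2}h .
$$
The last step uses Cauchy–Schwarz, (1) and (7), so the full length of $Z$ does not appear. Integrate over $\Gamma$, normalize, and take the supremum over $v$. Together with (11), this proves (8). ∎

## 4 Main Results

We first record the accuracy of the median. We then prove the two upper bounds, and finally turn to optimality and complexity.

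### 4.1 Accuracy of the Median

Bounds of the following form are known for trimmed means [18, 19]. We include a proof for (3).

**Lemma 4.1.** *Let $2\le p\le\infty$ and $\nu>0$. Let $W$ have mean $x_*$, with $\mathbb E|W-x_*|^2\le V^2$ and $\|\langle v,W-x_*\rangle\|_{L^p}\le\nu$ for all unit $v$. Let $x_1,\dots,x_m$ be independent samples from a law within total variation distance $\theta$ of that of $W$. Suppose that $\Lambda\ge1$ and $\Lambda/m\le\theta\le c$, and put*
$$
a=\frac V{\sqrt m}+\nu\sqrt{\frac\Lambda m}+\nu\theta^{1-1/p},\qquad b=\frac{2a}\theta .
$$
*With probability at least $1-3e^{-\Lambda}$, the directional median is within $Ca$ of $x_*$.*

*Proof.* Couple the sample with copies of $W$. With probability at least $1-e^{-\Lambda}$, at most $C\theta m$ points differ. They change $H$ by at most $C\theta b\le Ca$.

Fix $s\in[0,b/2]$ and put $\xi=\langle v,W-x_*\rangle$. Since $b/2\ge\nu\theta^{-1/p}$,
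$$
|\mathbb E\psi_b(\xi-s)+s|\le\mathbb E|\xi|1_{\{|\xi|>b/2\}}\le\nu\theta^{1-1/p}.
$$
Consider the largest deviation, over $v$, of the empirical mean of $\psi_b(\xi-s)$ from its expectation. By symmetrization and contraction, its expected value is at most $4V/\sqrt m$. These functions are bounded by $b$ and have variance at most $\nu^2$. With probability at least $1-e^{-\Lambda}$, Talagrand's inequality therefore bounds the deviation by
$$
C\big(V/\sqrt m+\nu\sqrt{\Lambda/m}+b\Lambda/m\big)\le Ca .
$$
Thus $\sup_v|H(x_*+sv,v)+s|\le C'a$.

Use this for $s=0$ and for $s=3C'a$, which is allowed because $\theta$ is small. The objective (3) at $x_*$ is at most $C'a$. By monotonicity in $s$, it is at least $2C'a$ whenever $|x-x_*|\ge3C'a$. ∎

### 4.2 Order of Approximation

**Theorem 4.2 (Order of approximation).** *Let the data satisfy Definitions 1 and 2, and let $\Delta\le c_0$. With probability at least $1-1/J$, Algorithm 1 finds $d$ and returns a $\Delta$-separated set $Q$ with*
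$$
d_H(Q,\mathcal M)\le C\Delta .
$$

*Proof.* Assume the conclusions of Lemmas 3.1 and 3.2, and put $\Lambda=(k+2)\log J$. The choice $h=C_1\Delta^{1/k}$ gives $h^d\ge C_1\eta$ and $\sigma/h\le\sigma^{1/3}$. For large $C_1$ and small $c_0$, Lemma 3.3 applies with $\theta\le c$. Enlarging the constant in $\theta$ before choosing $C_1$, we also have $\theta\ge\Lambda/m$.

Fix a net point $t$. By Chernoff's bound, all blocks supply $m$ kept points, except with probability $Ce^{-cJh^d}\le Ce^{-\Lambda}$. Apply Lemma 4.1 with the bounds (9), and use $\sigma(\sigma/h)^{p-1}\le\sigma^2/h$. The distance from the median to $f(t)$ is at most
$$
C\left(h^k+\frac{\sigma^2}h+\sigma\Big(\frac\eta{h^d}\Big)^{1-1/p}+\sigma\sqrt{\frac{r+\log J}{Jh^d}}\right). \tag{12}
$$
By (2), each term in the parentheses is at most $h^k=C_1^k\Delta$.

There are at most $C\Delta^{-d}\le CJ^k$ net points. The total failure probability is thus at most $CJ^{-2}+Ce^{-cJ}\le1/J$. By Lemma 3.2, every point of $\mathcal M$ is within $2\Delta$ of some $f(t)$. The final thinning changes the Hausdorff distance by at most $\Delta$. ∎

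The separation and the fill-distance of $Q$ are both of order $\Delta$, so $Q$ is quasi-uniform. Further thinning gives any coarser spacing, with every point still within $C\Delta$ of $\mathcal M$.

### 4.3 Nearly Orthogonal Noise

Suppose now that the noise is bounded and that its tangential part has a separate bound $\tau\in[0,\sigma]$:
$$
\mathbb E[Z\mid X]=0,\qquad|Z|\le\sigma,\qquad|\operatorname{proj}_{T_X\mathcal M}Z|\le\tau. \tag{13}
$$
The case $\tau=\varepsilon=0$ is the noise model of [2]. With $\eta_0=\varepsilon+(\log J)/J$, put
$$
\Delta_\tau=(\sigma\tau)^{\frac k{k+1}}+\sigma^k+\eta_0^{\frac kd}+(\sigma\eta_0)^{\frac k{k+d}}+\Big(\frac{\sigma^2\log J}J\Big)^{\frac k{2k+d}}. \tag{14}
$$
To benefit from a small $\tau$, we replace $\pi$ by the projection onto a previous estimate. Iterative improvement of local coordinates is also used in [3, 21].

**Theorem 4.3 (Nearly orthogonal noise).** *Replace (1) by (13), and let $\Delta_\tau\le c_0$. There is an estimator $Q$, not using $d$, with $d_H(Q,\mathcal M)\le C\Delta_\tau$ with probability at least $1-1/J$.*

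*Proof.* Lemmas 3.1 and 3.2 apply with $p=2$ and $r=1$. Fix a center and a point $t$ of a $\Delta_\tau$-net. We will choose a large constant $K$, then $C_1\ge K$ large and $h_*\le K^{-2}$ small. Until the last sentence of the proof, the constants $C$ do not depend on these choices.

**1. The rounds.** Put $h_i=2^iC_1\Delta_\tau^{1/k}$. Start from the largest $i$ with $h_i\le h_*$ and descend to $i=0$. Round $i$ uses $\lfloor2^{-i/2}J/20\rfloor$ fresh points, which suffice for $m=\lfloor cJh_0^d\rfloor$ interpolants.

A round with bandwidth $h$ estimates $f$ at the nodes $t+hz_j$ by directional medians. It resets their $T$-components to the known values, which can only reduce the error, and interpolates. The result is a polynomial map $F$ with $\pi F(s)=s$. We prove by induction that
$$
|F-f|\le Kh^k\quad\text{on }B(t,h). \tag{15}
$$

We use Lemma 4.1 with $p=\infty$, $V=\nu=C(\sigma+h^k)$, $\theta=C\eta_0/h_0^d$ and $\Lambda=(k+2)\log J$. By (14), its error is at most $Ch^k$. So it suffices to produce interpolants that satisfy its hypotheses and have bias at most $Ch^k$. In the first round Lemma 3.3 does this, because $h\ge h_*/2$ and $\sigma$ is small.

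**2. Corrected data.** In a later round, let $F$ be the previous output, obtained with bandwidth $2h$. Comparison with the Taylor polynomial of $f$ gives
$$
\|D^j(F-f)\|\le CKh^{k-j}\quad\text{on }B(t,30h),\qquad 0\le j<k.
$$
In particular, $DF$ and $D^2F$ are bounded by $C$ there.

Use only data with $|y-F(t)|\le10h$. Let $s=s(y)$ minimize $\frac12|y-F(s)|^2$. Since $\pi F(s)=s$, any minimizer lies in $B(t,20h)$. On this ball the Hessian is at least $(1-Ch)\,\mathrm{Id}\succeq\frac12\mathrm{Id}$, so the minimizer is unique. Put
$$
\tilde y=F(s)+(\mathrm{Id}-DF(s)\pi)(y-F(s)).
$$
Then $\pi\tilde y=s$. Keep the point with probability $w_j(s)$, and interpolate the corrected points $\tilde y$.

**3. The new coordinates are more accurate.** A point $Y=X+Z$ with $|Y-F(t)|\le10h$ has $X=f(U)$ and $|U-t|\le12h$. Strong convexity and $|Df(U)^TZ|\le2\tau$ give
$$
|s-U|\le2\,|DF(U)^T(Y-F(U))|\le C(\tau+K\sigma h^{k-1}+Kh^k)\le e,
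$$
where $e=C(\tau+Kh^k)$. Since $\tau\le\sigma\le h/C_1$, we may assume $e\le\kappa h/4$.

The selection probability therefore equals $w_j(s)1_{\{X\in\Gamma\}}$, and its expectation is at least $ch^d$. Outliers change the law of a kept point by at most $C\varepsilon/h^d$. Moreover,
$$
\tilde Y-f(s)=(\mathrm{Id}-DF(s)\pi)(Y-f(s))=(\mathrm{Id}-DF(U)\pi)Z+O(\sigma e+Kh^{k-1}e+e^2).
$$

**4. Closing the induction.** Repeat step 4 of Lemma 3.3, now with $|G(s)-G(U)|\le Ce/h$. The bias of an interpolant is at most
$$
C\Big(h^k+\frac{\sigma e}h+Kh^{k-1}e+e^2\Big)\le Ch^k\Big(1+\frac K{C_1}+K^2h\Big)\le Ch^k .
$$
Here we used $\tau^2\le\sigma\tau\le h^{k+1}$. The same expansion shows that an interpolant free of outliers is within $C(\sigma+h^k)$ of $f$ on $B(t,h)$. The new polynomial thus has error $Ch^k$ with $C$ independent of $K$, and we choose $K\ge C$. This proves (15).

Output the values $F(t)$ from the last round. A union bound over the $O(J^k\log J)$ medians completes the proof. ∎

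### 4.4 Optimality

**Theorem 4.4 (Optimality).** *Let $A\ge A_0(d,k)$.*

1. *Let $n>d$, $1\le r\le n$ and $\Delta\le c_0$. For every estimator $\widehat{\mathcal M}$ there is a model satisfying Definitions 1 and 2 in which $d_H(\widehat{\mathcal M},\mathcal M)\ge c\Delta$ with probability at least $1/4$.*
2. *If $n\ge d+4$, the same holds under (13), with $\Delta_\tau$ in place of $\Delta$.*

The proof occupies Section 5. Taking $\varepsilon=0$ and $J\to\infty$ in (2) and comparing exponents gives the limit of denoising.

**Corollary 4.5.** *Consider model (1) with unlimited data and no outliers, as $\sigma\to0$. The optimal error is $o(\sigma)$ if and only if $d<kp$. For $p>d$ it is of order $\sigma^{2k/(k+1)}$. For $k=p=2$ its order is as follows.*

| $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $\sigma^{4/3}$ | $\sigma^{4/3}\log^{1/3}(1/\sigma)$ | $\sigma^{8/7}$ | $\sigma^{4/d}$ |

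For centered orthogonal noise of length at most $\sigma$, with no outliers and $n\ge d+4$, the optimal error is of order
$$
\Big(\frac{\log J}J\Big)^{k/d}+\Big(\frac{\sigma^2\log J}J\Big)^{k/(2k+d)}+\sigma^k .
$$

### 4.5 Complexity of the Algorithm

We use the following theorem of Diakonikolas, Kane and Pensia [8]. Take $m$ independent samples with covariance $\Sigma$, and replace any $\theta m$ of them, where $\theta+\Lambda/m\le c$. Given $\theta$ and $\Lambda$, a polynomial-time algorithm estimates the mean, with probability at least $1-e^{-\Lambda}$, to within
$$
C\Big(\sqrt{\operatorname{tr}\Sigma/m}+\sqrt{\|\Sigma\|(\theta+\Lambda/m)}\Big).
$$

**Corollary 4.6.** *Use this algorithm in place of (3). Then Algorithm 1 runs in time $n\cdot\operatorname{poly}(J)$, with a degree that depends only on $k$. Theorem 4.2 holds with the third term of (2) replaced by $(\sigma^2\eta)^{k/(2k+d)}$. The error is optimal for $p=2$, and also for $p>d$ and $\varepsilon=0$.*

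*Proof.* The quoted bound is that of Lemma 4.1 with $\theta^{1/2}$ in place of $\theta^{1-1/p}$. Since $\sigma(\sigma/h)^{p/2}\le\sigma^2/h$, only the third term of (12) changes. For $p=2$ nothing changes. For $p>d$ we have $(2+p)/(2k+d)\ge2/(k+1)$, so when $\varepsilon=0$ the new term is absorbed by the others.

Writing the data in an orthonormal basis of their span costs $O(nJ^2)$. All steps then take place in dimension at most $J$. They consist of the program (4), which need only be solved to a small fixed accuracy, elementary linear algebra, and at most $CJ^k$ robust means. Mapping an output point back to $\mathbb R^n$ costs $O(nJ)$. ∎

## 5 Extremal Examples

We prove Theorem 4.4 by treating the terms of (2) and (14) one at a time.

Fix a smooth compact hypersurface $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^n$ of reach at least $10$ that contains the disc $\{|u|\le10\}\times\{0\}$. Let $\mu_0$ be its uniform probability measure. Let $g:\mathbb R^d\to\mathbb R^{n-d}$ be smooth, supported in the unit disc, and small in $C^k$. Replacing the disc by the graph of $g$ gives a manifold $\mathcal M_g$. For $A\ge A_0$, it forms a regular pair with any probability measure within a factor $2$ of the lift of $\mu_0$. Also,
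$$
d_H(\mathcal M_g,\mathcal M_{g'})\ge\tfrac12\|g-g'\|_\infty .
$$

Fix a smooth function $\varphi(u)=u_1\chi(|u|)$, supported in the open unit disc, with maximum $1$. A *bump of width $h$* is $g(u)=a\varphi(u/h)$, where $a=c_1h^k$ and $c_1$ is small. Unless stated otherwise, it points along the $(d+1)$-st axis, the measure is the lift of $\mu_0$, and the noise is zero.

If two models have the same data law, then in one of them any estimator errs by at least half the distance between the manifolds, with probability at least $1/2$.

### Tilted Noise

Assume that $h=(\sigma\tau)^{1/(k+1)}\ge\sigma$. Otherwise the first term of (14) is below $\sigma^k$. For model (1), take $\tau=\sigma$, so that the assumption holds. Put $b=\sigma/2$, and note that $a/b=2c_1\tau/h\le2c_1$. Noise is added only over the cube $[-h,h]^d$.

On $\mathcal M_g$, send $(u,g(u))$ to $(u,\pm b)$ with probabilities $(1\pm g(u)/b)/2$. This noise is centered and has length at most $\sigma$. Its tangential part is at most $\sigma|\nabla g|\le Cc_1\sigma h^{k-1}\le\tau$.

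On $\mathcal M_0$, let $T_\pm$ be the inverses of the maps
$$
u\mapsto\Big(u_1\pm\frac1b\int_{-h}^{u_1}g(s,u_2,\dots,u_d)\,ds,\;u_2,\dots,u_d\Big).
$$
Since $g$ is odd in $u_1$, they map the cube onto itself. They carry $du$ to $(1\pm g/b)\,du$ and move points by at most $2ha/b=4c_1\tau$. For uniform $u$ and a fair sign, put
$$
X=\Big(\frac{T_+(u)+T_-(u)}2,\,0\Big),\qquad Y=(T_\pm(u),\pm b).
$$
The density of $X$ is $1+O(c_1)$ times that of $\mu_0$, and the noise satisfies (13).

The two laws of $Y$ coincide. This gives the terms $(\sigma\tau)^{k/(k+1)}$ and $\sigma^{2k/(k+1)}$.

### A Bump Hidden by Outliers

Here we allow $p=\infty$, which corresponds to (13). Given a mass $\alpha>0$, put
$$
h=\max\Big\{\alpha^{1/d},\ \big(\sigma\alpha^{1-1/p}\big)^{\frac1{k+d(1-1/p)}}\Big\},\qquad\theta=\alpha/h^d\le1. \tag{16}
$$
The normal line in $\mathbb R^{d+1}$ at $X=(u,g(u))$ meets the flat disc at $x=(u+g\nabla g,0)$. This correspondence is a diffeomorphism close to the identity. Choose the law of $X$ so that $x\sim\mu_0$. Over $|u|\le h$, put
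$$
Y=x\ \text{ with probability }1-\theta,\qquad Y=x+(X-x)/\theta\ \text{ with probability }\theta .
$$
The noise is centered and orthogonal. It vanishes if $\theta=1$. Otherwise $h^k=\sigma\theta^{1-1/p}$, and the conditional $L^p$ norm of $|Z|$ is at most $4a\theta^{-(1-1/p)}\le\sigma$.

The law of $Y$ is $\mu_0-\nu_0+\nu_1$. Here $\nu_0$ is $\theta\mu_0$ restricted to $|u|\le h$, and $\nu_1$ is the mass placed by the second alternative. Both have the same total mass, at most $C\alpha$.

Take $\alpha=c_2\varepsilon$ with $c_2$ small. Then $\mu_0$ is an admissible data law for both $\mathcal M_0$ and $\mathcal M_g$. This gives the two terms that involve $\varepsilon$, in (2) and in (14).

### A Bump Hidden by Heavy Tails

Use the same construction with $p<\infty$, $\alpha=c_2\sigma^p\ell$ and $c_1\le c_2$. We now supply the missing masses by centered noise, with no outliers.

The measures $\nu_0$ and $\nu_1$ are symmetric under $y\mapsto-y$, so both have mean zero. They are supported in $B(0,C(h+h^{d/p}))$, because $a/\theta\le h^{d/p}$ when $\theta<1$.

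Put $s=1/2$ if $p\ne d$, and $s=\max(2h,\sigma)$ if $p=d$. On the flat annulus $s\le|x|\le1$, choose a function $\lambda$ with
$$
0\le\lambda(x)\le c\,(\sigma/|x|)^p,\qquad\int\lambda\,d\mu_0=\nu_0(\mathbb R^n).
$$
This is possible for small $c_2$. For $p=d$ we use that $h$ is bounded by a positive power of $\sigma$, so that $\log(1/s)\ge c\ell$.

With probability $\lambda(x)$, let the point $x$ jump to a random point drawn from the normalized measure $\nu_i$. Otherwise, move it to $x/(1-\lambda(x))$. This noise is centered, and its length has $p$-th moment at most $C\lambda(x)|x|^p\le\sigma^p$.

Use $i=1$ on $\mathcal M_0$ and $i=0$ on $\mathcal M_g$. The two laws of $Y$ then coincide. This gives the two terms of (2) that involve $\sigma^p\ell$.

### Finite Samples

Place about $h^{-d}$ disjoint translates of the bump in the unit disc.

**Unsampled regions.** Take $h^d=c(\log J)/J$, no noise, and independent fair signs for the bumps. Each bump receives no sample with probability at least $J^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some bump is empty with probability at least $1/2$. Its sign is still fair given the data and the other signs. This gives the term $(\log J/J)^{k/d}$, as in [14] for $k=2$.

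**Gaussian noise.** Take $h^{2k+d}=\sigma^2(r+\log J)/J$ and $r'=\min(\lfloor r\rfloor,n-d)$. Add Gaussian noise of covariance $c\sigma^2\,\mathrm{Id}$ in an $r'$-dimensional space normal to the disc. Use a single bump, with any of the positions and with a direction from a $1/2$-separated set of $e^{cr'}$ unit vectors in that space.

The logarithm of the number of models is at least $c(r+\log J)$. Indeed, if $r<\log J$, then $\log(1/h)\ge c\log J$. The Kullback–Leibler divergence between two laws of the whole sample is at most
$$
CJh^da^2/\sigma^2=Cc_1^2(r+\log J).
$$
Fano's inequality gives the last term of (2).

**Bounded orthogonal noise.** Take $h^{2k+d}=\sigma^2(\log J)/J$. We may assume $h^k\le\sigma\le h$, since otherwise $h^k$ is dominated by $(\log J/J)^{k/d}$ or by $\sigma^k$. Use a single bump in any of the positions, and put $b=\sigma/2$.

Over the unit disc, move each point along its normal line to height $\pm b$, with probabilities $(1\pm g/b)/2$. This satisfies (13) with $\tau=0$. The point lands over $u+(g\mp b)\nabla g$, and this map has Jacobian $1+O(\sigma a/h^2)=1+O(a/\sigma)$. So the data density differs from that for $g=0$ only over the bump, and there by a factor $1+O(a/\sigma)$. The divergences are again at most $CJh^da^2/\sigma^2$. Fano's inequality gives the last term of (14).

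The contribution of $(\log J)/J$ to the third term of (2), and to the fourth term of (14), is dominated by the terms just obtained. This is because $x^{1-1/p}\le x^{1/2}$ for $x=(\log J)/(Jh^d)\le1$.

### A Circle and a Helix

It remains to obtain $\sigma^k$ with exactly orthogonal noise. The example is a quantitative form of the non-uniqueness of principal curves [9].

Put $R=10$, $\omega=\lceil4/\sigma\rceil$ and $a=c_1\omega^{-k}$. Let $t\in\mathbb R/2\pi R\mathbb Z$ act on $\mathbb C^2$ by $t\cdot(z_1,z_2)=(e^{it/R}z_1,e^{i\omega t}z_2)$. By the intermediate value theorem, some $b\in(0,2/\omega]$ satisfies
$$
\omega R\arctan(a\omega b/R)=\arctan(a/b). \tag{17}
$$
For uniform $t$ and a fair sign, put
$$
X=t\cdot(R,a),\qquad Z=\pm\,t\cdot(-ia\omega b,\,ib).
$$
The point $X$ runs over a closed helix with bounded $C^k$ norm. The noise is centered, has length at most $\sigma$, and is orthogonal to the tangent $t\cdot(i,ia\omega)$.

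Shift $t$ by $\pm R\arctan(a\omega b/R)$. By (17), $X+Z$ has the same law as
$$
t\cdot\big(R',\,\pm i\sqrt{a^2+b^2}\big),\qquad R'=\sqrt{R^2+a^2\omega^2b^2}.
$$
This is the circle of radius $R'$ in $\mathbb C\times\{0\}$, with centered orthogonal noise of length at most $\sigma$. The helix is at distance at least $a\ge c\sigma^k$ from this circle. For $d\ge2$, take the product of both curves with a sphere of radius $10$ in $\mathbb R^d$.

Each of $\Delta$ and $\Delta_\tau$ is at most a constant times the largest of the lower bounds obtained for its model. This proves Theorem 4.4. ∎

## 6 Discussion and Future Directions

We have found the optimal error of manifold reconstruction under unknown centered noise and arbitrarily distributed outliers. The ambient dimension enters only through $\sigma^2r/J$ with $r\le n$, so enough data remove its effect entirely. This supports a central idea of MLOP, which is to locate neighbors in a small sketch and aggregate them robustly in the full space. The intrinsic dimension has a lasting effect: once $d\ge kp$, no amount of data gives an error $o(\sigma)$.

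Several questions remain open. Our constants, including the admissible noise level, depend on the regularity bound $A$ and deteriorate quickly with $d$. The outliers may have any distribution, but they are not chosen after inspecting the sample, and our sample splitting relies on this. For $p>2$ we have not obtained the optimal dependence on $\varepsilon$ in polynomial time. Finally, the results concern Algorithm 1 and its refinement. We do not know whether the MLOP iteration, with its median replaced by (3), can reach the same accuracy for $k=2$.
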